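\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Score}{\mathrm{Score}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof for Adaptive Submodular Ranking\\ with Any Number of Noisy Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Adaptive Submodular Ranking with Noise} (ASRN), elements are selected
one at a time in order to cover the submodular function of an unknown scenario,
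and each selection returns a possibly random response. Jia, Navidi, Nagarajan
and Ravi obtained an $O(\min\{c\log|\Omega|,r\}+\log\frac m\eps)$-approximation.
Here $m$ is the number of scenarios, $\eps$ is the separability, $\Omega$ is the
response set, and $c$ and $r$ bound the number of noisy responses per scenario
and per element. We give a short, self-contained proof of this theorem, made of
one greedy rule and two lemmas. The proof never refers to $c$ or $r$, and so it
gives the stronger ratio $O(\log\frac m\eps)$. In particular, the optimal
decision tree problem with persistent noise has a zero-error
$O(\log m)$-approximation at every noise level.
\end{abstract}

\section{Introduction}

The \emph{Optimal Decision Tree} (ODT) problem asks how to identify one of $m$
hypotheses, drawn from a known prior, with the smallest expected number of
tests. In its noisy version (ODTN), some entries of the test--hypothesis matrix
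are coin flips. Each coin is flipped only once, so nothing is gained by
repeating a test. \citet{JNNR} placed this problem within \emph{Adaptive
Submodular Ranking with Noise} (ASRN), where hypotheses become \emph{scenarios},
tests become \emph{elements}, and the goal is to cover a submodular function
attached to the true scenario.

Their main theorem (``Meta Algo.\ for ASRN'', at the end of their Section~5) is
a polynomial-time approximation algorithm for ASRN with ratio
\begin{equation}\label{eq:old}
O\Big(\min\{c\log|\Omega|,\,r\}+\log\frac m\eps\Big),
\end{equation}
where each scenario has at most $c$ noisy entries and each element has at most
$r$. The proof first splits every scenario into exponentially many noiseless
ones. The bound in terms of $c$ then comes from the theorem of \citet{NKN},
together with an implicit evaluation of sums over the enlarged instance. The
bound in terms of $r$ uses a second algorithm, for which the analysis of
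\citet{NKN}, with its three types of states, is adapted.

Both halves measure information by \emph{counting} surviving scenarios, and
this is how $c$ and $r$ enter. We \emph{weight} the scenarios instead. After
each response, the weight of a scenario is multiplied by $3$ if it predicted
the response, by $2$ if it made no prediction, and by $0$ if it was wrong. With
these weights one can work on the original instance and treat all noise levels
at once.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A Short Proof.} Theorem~\ref{thm:main} gives a deterministic
algorithm with ratio $4(1+\ln\frac1\eps+16\ln m)$, which
implies~\eqref{eq:old}. The whole proof is in Section~\ref{sec:main}, and it
invokes no earlier result, not even for the noiseless case. It has two steps.
\begin{enumerate}
\item \textbf{The Score Is Large:} Running the optimal policy on simulated
responses exhibits an element with a high score (Lemma~\ref{lem:lower}).
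\item \textbf{The Total Score Is Small:} Each of the two terms of the score is
bounded by a telescoping sum of logarithms (Lemma~\ref{lem:upper}).
\end{enumerate}
\item \textbf{Consequences for High Noise.} For ODTN instances with
$O(m^\alpha)$ deterministic entries per test, \citet[Section~6]{JNNR} gave a
separate algorithm with cost $O(m^\alpha+\log m\cdot\OPT)$ and error
probability $1/m$. Corollary~\ref{cor:odtn} gives cost $O(\log m\cdot\OPT)$
with no error and no sparsity condition.
\item \textbf{Extensions.} Section~\ref{sec:ext}, which the main proof does not
need, recovers the non-adaptive guarantee of \citet{JNNR} and handles arbitrary
response distributions.
\end{enumerate}

\subsection{Related Work}

Noiseless ODT has an $O(\log m)$-approximation \citep{GNR}, and this order is
optimal unless $\mathrm P=\mathrm{NP}$ \citep{CPRAM}. \citet{NKN} obtained the
ratio $O(\log\frac m\eps)$ for noiseless adaptive submodular ranking. Simpler
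treatments of ODT were given by \citet{ZN} and \citet{Szy}. These works allow
non-uniform costs but no noise. As in \citet{JNNR}, costs here are uniform.
Persistent noise was studied earlier by \citet{GKR}, while \citet{GJL} consider
repeatable tests and a positive error probability. We know of no earlier
simplification of the proof of~\eqref{eq:old}, nor of an earlier
$O(\log\frac m\eps)$ bound for ASRN.

Several ingredients below are borrowed. The relative gain and its logarithmic
bound are due to \citet{AG}. Adding an information term to it, and comparing
with a single path (the ``stem'') of the optimal tree, is the approach of
\citet{NKN}. The final summation is that of \citet{ACN}, also used by
\citet{ZN}, whose proof is the closest to ours in outline. That the decision to
select an element is independent of its outcome is a standard tool in
stochastic covering; see \citet{INZ}. The weights follow the weighted majority
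method \citep{LW}, with the usual doubling of phases, and they act as a
tempered likelihood in the spirit of \citet{WH}. What this note adds is a
\emph{random} stem that shares its noise with the real responses, and the
observation that such weights pay for the deviations from this stem.

\section{Preliminaries}\label{sec:prelim}

An ASRN instance has elements $[n]$, scenarios $[m]$ with prior $(\pi_i)$, and a
finite response set $\Omega$. Scenario $i$ comes with a response function
$r_i:[n]\to\Omega\cup\{\star\}$ and a monotone submodular function
$f_i:2^{[n]\times\Omega}\to[0,1]$, given by a value oracle, with
$f_i(\emptyset)=0$.

The true scenario $I$ is drawn from $\pi$. Independently, $U_1,\dots,U_n$ are
independent and uniform on $\Omega$. Selecting $e$ reveals the response
\[
X_e=\begin{cases} r_I(e)&\text{if } r_I(e)\ne\star,\\
U_e&\text{if } r_I(e)=\star.\end{cases}
\]
If $|\Omega|=1$, we replace every $\star$ by the only response. Thus
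$|\Omega|\ge2$ whenever a $\star$ is present. After a set $E$ has been
selected, the \emph{state} is $X(E):=\{(e,X_e):e\in E\}$. We make the same
assumption as \citet{JNNR}.

\begin{assumption}[Feasibility]\label{as:feas}
With probability one, $f_I(X([n]))=1$.
\end{assumption}

\begin{definition}[Policy and Cost]
A \textbf{policy} chooses each element as a function of the current state. Its
\textbf{cover time} is the least $t$ such that the set $E$ of its first $t$
elements has $f_I(X(E))=1$. Its \textbf{cost} is the expected cover time, and
$\OPT$ is the minimum cost.
\end{definition}

Repeating an element is useless, and a policy may be extended arbitrarily to
states that it never meets before coverage. We may therefore assume that a
policy lists all $n$ elements, without repetition, on \emph{every} response
vector in $\Omega^n$.

\begin{definition}[Separability]
The \textbf{separability} $\eps$ is the smallest positive amount by which adding
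one pair to a set can increase some $f_i$.
\end{definition}

The only property of $\eps$ that we use follows from Assumption~\ref{as:feas}:
\begin{equation}\label{eq:gap}
f_I(X(E))<1\quad\Longrightarrow\quad 1-f_I(X(E))\ge\eps .
\end{equation}

\section{The ASRN Problem at Any Noise Level}\label{sec:main}

\subsection{The Greedy Score}

The algorithm keeps a weight $w_j\ge0$ for each scenario $j$. Let
$W=\sum_jw_j$.

\begin{definition}[Greedy Score]
Fix a state $\psi$ and an unselected element $e$. For a scenario $i$ with
$f_i(\psi)<1$, define the \textbf{relative gain} and the \textbf{disagreement}
by
\[
\Delta_i(e,o)=\frac{f_i(\psi\cup\{(e,o)\})-f_i(\psi)}{1-f_i(\psi)},
\qquad
d_i(e)=\sum_{j:\,r_j(e)\ne r_i(e)}\frac{w_j}{W},
\]
where $\star$ is compared like any other symbol. Let $g_i(e)$ be the mean of
$\Delta_i(e,o)$ over the response $o$ of $e$ under scenario $i$, and let
$p_i=\Pr[I=i\mid\psi]$. The \textbf{score} of $e$ is
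\[
\Score(e)=\sum_{i:\,f_i(\psi)<1}p_i\,\big(g_i(e)+d_i(e)\big).
\]
\end{definition}

\begin{algorithm}[h]
\caption{Weighted greedy algorithm for ASRN}\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,\dots,n$}
\State If $t\in\{1,2,4,8,\dots\}$, set $w_j\gets1$ for all $j\in[m]$.
\State Select an unselected element $e_t$ of maximum score and observe $X_{e_t}$.
\State Multiply each $w_j$ by $3$ if $r_j(e_t)=X_{e_t}$, by $2$ if
$r_j(e_t)=\star$, and by $0$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

The weight $w_I$ never vanishes, so $W>0$. The algorithm runs in polynomial
time, since the weights are integers of size at most $3^n$ and $p_i$ is
proportional to $\pi_i\prod_{(e,o)\in\psi}\Pr[X_e=o\mid I=i]$.

Let $C$ and $C^*$ be the cover times of Algorithm~\ref{alg:main} and of an
optimal policy, both run on the same $(I,X)$. Let $s_t$ be the expected maximum
score at step $t$.

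\subsection{The Score Is Large}

The elements chosen by the optimal policy are correlated with $I$, so we cannot
simply average their scores. We therefore run that policy on simulated
responses that, given the current state, are independent of $I$.

\begin{lemma}[Lower Bound on the Score]\label{lem:lower}
For every $t\in[n]$ and real $x\ge0$,
\[\Pr[C\ge t,\ C^*\le x]\le x\,s_t.\]
\end{lemma}

\begin{proof}
Condition on the state $\psi=X(E)$ before step $t$, which also fixes the
weights. For each $e\notin E$, independently draw a scenario $J_e$ with
$\Pr[J_e=j]=w_j/W$. The variable $I$ and the pairs $(U_e,J_e)$, $e\notin E$,
are mutually independent. Define $Y\in\Omega^n$ by
\[
Y_e=\begin{cases}
X_e&\text{if } e\in E,\\
r_{J_e}(e)&\text{if } e\notin E\text{ and } r_{J_e}(e)\ne\star,\\
U_e&\text{if } e\notin E\text{ and } r_{J_e}(e)=\star.
\end{cases}
\]
Let $S$ be the set of elements that the optimal policy selects by time $x$ when
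the responses are $Y$, so that $|S|\le x$. For $e\notin E$, put
\[
R_e=\Delta_I(e,X_e)+\one[r_{J_e}(e)\ne r_I(e)]\quad\text{if } f_I(\psi)<1,
\qquad R_e=0\quad\text{otherwise}.
\]
Then $R_e\ge0$ and $\E[R_e\mid\psi]=\Score(e)$.

Suppose that $C\ge t$ and $C^*\le x$. We claim that
$\sum_{e\in S\setminus E}R_e\ge1$. This is clear if $r_{J_e}(e)\ne r_I(e)$ for
some $e\in S\setminus E$. Otherwise $Y$ and $X$ agree on $S$, so the optimal
policy also selects $S$ by time $x$ on the real responses. Hence
$f_I(X(S))=1$, and monotonicity and submodularity give
$\sum_{e\in S\setminus E}\Delta_I(e,X_e)\ge1$.

A policy selects $e$ before seeing its response, so the event $e\in S$ depends
only on the pairs $(U_{e'},J_{e'})$ with $e'\ne e$. It is thus independent of
$R_e$, which depends only on $(I,U_e,J_e)$. Therefore
\[
\Pr[C\ge t,\ C^*\le x\mid\psi]
\le\sum_{e\notin E}\Pr[e\in S\mid\psi]\,\Score(e)
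\le x\max_{e\notin E}\Score(e).
\]
Taking the expectation over $\psi$ proves the lemma.
\end{proof}

\subsection{The Total Score Is Small}

Let $L=1+\ln\frac1\eps+16\ln m$.

\begin{lemma}[Upper Bound on the Score]\label{lem:upper}
$\sum_{t=1}^n t\,s_t\le L\cdot\E[C]$.
\end{lemma}

\begin{proof}
For $t\le C$, let $\delta_t=\Delta_I(e_t,X_{e_t})$ and $D_t=d_I(e_t)$, both
evaluated at step $t$. By the definition of the score,
\[
\sum_{t=1}^n t\,s_t=\E\sum_{t\le C}t\,\delta_t+\E\sum_{t\le C}t\,D_t .
\]

\noindent\textbf{Step 1: The Gain.} Let $z_t$ be the value of $1-f_I$ after $t$
steps, so $z_0=1$. For $t<C$ we have
$\delta_t=1-z_t/z_{t-1}\le\ln(z_{t-1}/z_t)$. Also $\delta_C=1$, and
$z_{C-1}\ge\eps$ by~\eqref{eq:gap}. Hence
$\sum_{t\le C}t\,\delta_t\le C\,(1+\ln\frac1\eps)$.

\medskip
\noindent\textbf{Step 2: The Disagreement.} Let $Z_t$ and $Z_t'$ be the values
of $W/w_I$ just before and just after the multiplication in step $t$. Condition
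on $I$ and the state before step $t$. These determine $e:=e_t$, the weights, and
whether $t\le C$; assume that $t\le C$. The ratio $w_j/w_I$ does not change if
$r_j(e)=r_I(e)$. Otherwise it is multiplied
\begin{itemize}
\item by $0$, if neither entry is $\star$;
\item by $2/3$, if $r_j(e)=\star$;
\item by $3/2$ with probability $1/|\Omega|\le1/2$ and by $0$ otherwise, if
$r_I(e)=\star$.
\end{itemize}
In each of these cases the factor has mean at most $3/4$. So, conditionally,
\begin{equation}\label{eq:drift}
\E\big[\ln(Z_t/Z_t')\big]\ge\E\big[1-Z_t'/Z_t\big]\ge D_t/4 .
\end{equation}
Now remove the conditioning, and consider the phase $a\le t<2a$, where $a$ is a
power of two. Within it, $W/w_I$ starts at $m$ and stays at least $1$.
Summing~\eqref{eq:drift} and telescoping gives
\[
\E\sum_{a\le t<2a,\ t\le C}D_t
\;\le\;4\,\E\sum_{a\le t<2a,\ t\le C}\ln\frac{Z_t}{Z_t'}
\;\le\;4\ln m\cdot\Pr[C\ge a].
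\]
Multiply by $2a$ and sum over the phases. The powers of two up to $C$ add up to
less than $2C$, so $\E\sum_{t\le C}t\,D_t\le16\ln m\cdot\E[C]$.
\end{proof}

\subsection{An $O(\log\frac m\eps)$-Approximation Algorithm}

\begin{theorem}[Approximation for ASRN]\label{thm:main}
On every ASRN instance, Algorithm~\ref{alg:main} runs in polynomial time and has
cost at most $4(1+\ln\frac1\eps+16\ln m)\cdot\OPT$. In particular, it achieves
the ratio~\eqref{eq:old}.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:lower} with $x=t/(2L)$, and then Lemma~\ref{lem:upper}:
\[
\E[C]=\sum_{t=1}^n\Pr[C\ge t]
\le\sum_{t=1}^n\Pr[2LC^*>t]+\frac1{2L}\sum_{t=1}^nt\,s_t
\le2L\cdot\OPT+\frac12\,\E[C].
\]
Hence $\E[C]\le4L\cdot\OPT$.
\end{proof}

\subsection{Application to the ODTN Problem}

In ODTN, a pair $(e,o)$ \emph{rules out} hypothesis $j$ if
$r_j(e)\notin\{o,\star\}$, and testing continues until a single hypothesis is
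left. The instance is \emph{identifiable} if every two hypotheses have distinct
non-$\star$ entries on some test. For $m\ge2$, let $f_i(\psi)$ be the fraction
of the hypotheses $j\ne i$ that are ruled out by some pair in $\psi$, following
\citet{JNNR}. These are coverage functions with $\eps\ge1/(m-1)$.
Identifiability gives Assumption~\ref{as:feas}, and the cover time is exactly
the time at which only $I$ is left.

\begin{corollary}[Approximation for ODTN]\label{cor:odtn}
On every identifiable ODTN instance, Algorithm~\ref{alg:main}, stopped when one
hypothesis is left, always finds the true hypothesis and performs at most
$(4+68\ln m)\cdot\OPT$ tests in expectation.
\end{corollary}

\section{Extensions}\label{sec:ext}

Both extensions compute scores only approximately, which costs very little.

\begin{remark}[Approximate Maximizers]\label{rem:apx}
Suppose that the element selected at step $t$ has expected score at least
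$s_t-n^{-2}$. The proof of Lemma~\ref{lem:upper} bounds the scores of the
selected elements without using their maximality. Since
$\sum_{t\le n}t\,n^{-2}\le1\le\E[C]$, the lemma still holds with $L+1$ in place
of $L$.
\end{remark}

\subsection{The Non-adaptive Problem}

Here the order of the elements is fixed in advance, and $C^*$ is the cover time
of the best fixed order. We use the sampling algorithm of
\citet[Section~4]{JNNR} with a different sample size; see \citet{BDHL} for a
related use of sampling. Given the set $E$ chosen so far, let
\[G(e)=\E\big[\Delta_I(e,X_e)\big],\]
where $\Delta_I$ is taken at the random state $X(E)$ and is $0$ if
$f_I(X(E))=1$. Estimate each $G(e)$ by its average over $n^6$ fresh simulated
copies of $(I,X)$, and append the unselected element with the largest estimate.

\begin{theorem}[Non-adaptive Approximation]
The expected cost of the resulting order is at most $4(2+\ln\frac1\eps)$ times
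the cost of the best fixed order.
\end{theorem}

\begin{proof}
Let $s_t$ be the expectation of $\max_{e\notin E}G(e)$ at step $t$. Let $S$ be
the fixed set that the best order selects by time $x$. If $C\ge t$ and
$C^*\le x$, then $\sum_{e\in S\setminus E}\Delta_I(e,X_e)\ge1$. As $E$ is
independent of $(I,X)$, taking expectations gives Lemma~\ref{lem:lower}.

Each estimate has standard deviation at most $1/(2n^3)$, so the largest
absolute error has mean at most $1/(2n^2)$. The selected element therefore has
expected score at least $s_t-n^{-2}$. Step~1 of Lemma~\ref{lem:upper} and
Remark~\ref{rem:apx} give $\sum_tt\,s_t\le(2+\ln\frac1\eps)\,\E[C]$. Conclude
as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Arbitrary Response Distributions}

\citet{JNNR} work with uniform noise and remark that other distributions can be
allowed. The same is true here. Suppose that, given $I=i$, the responses $X_e$
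are independent with arbitrary known rational distributions $P_{i,e}$ on
$\Omega$, and keep Assumption~\ref{as:feas}. Let
\[
h(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}=\frac12\sum_o\Big(\sqrt{P(o)}-\sqrt{Q(o)}\Big)^2
\]
be the squared Hellinger distance. In Algorithm~\ref{alg:main}, replace the
disagreement and the weight update by
\[
d_i(e)=\sum_j\frac{w_j}{W}\,h(P_{i,e},P_{j,e}),
\qquad
w_j\gets w_j\sqrt{P_{j,e_t}(X_{e_t})}.
\]
Lemma~\ref{lem:lower} then holds up to a constant, as we prove in
Appendix~\ref{app:general}.

\begin{lemma}[Lower Bound for Arbitrary Distributions]\label{lem:general}
For the modified algorithm, $\Pr[C\ge t,\ C^*\le x]\le24\,x\,s_t$ for all
$t\in[n]$ and $x\ge0$.
\end{lemma}

\begin{theorem}[Approximation for Arbitrary Distributions]
ASRN with arbitrary conditionally independent responses has a polynomial-time
$96(L+1)$-approximation algorithm.
\end{theorem}

\begin{proof}
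Each $w_j/\max_\ell w_\ell$ is the square root of a rational number in $[0,1]$
of polynomial length. So in polynomial time we can select an element whose score
is within $n^{-2}$ of the maximum. Given $I$ and the state, selecting $e$
multiplies $w_j/w_I$ by a factor of mean $1-h(P_{I,e},P_{j,e})$. Thus
$1-Z_t'/Z_t$ has conditional mean $D_t$, and~\eqref{eq:drift} holds. By
Remark~\ref{rem:apx}, Lemma~\ref{lem:upper} holds with $L+1$. Conclude as in
Theorem~\ref{thm:main}, using Lemma~\ref{lem:general} with $x=t/(48(L+1))$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:general}: Arbitrary Response Distributions}
\label{app:general}

We replace the coupling in Lemma~\ref{lem:lower} by an induction on the optimal
tree. The estimate is a variant of the subadditivity of the squared Hellinger
distance (\citealp{Jay}; \citealp[Lemma~D.2]{FHQR}), and we prove it directly.

\medskip
\noindent\textbf{Step 1: A One-Step Inequality.} Let $\phi(z)=z+z^2$. We claim
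that for all distributions $P,Q$ on $\Omega$ and all $u:\Omega\to[0,1]$,
\begin{equation}\label{eq:onestep}
\phi(\E_Pu)\le\E_Q\,\phi(u)+24\,h(P,Q).
\end{equation}
Put $\mu=\E_Pu$, $y=\mu-u$ and $b=\sqrt Q-\sqrt P$. Then $\E_Py=0$, $|y|\le1$
and $Q-P=2b\sqrt Q-b^2$. Using $2by\sqrt Q\le Qy^2/3+3b^2$, we obtain
\[
\E_Qy=\sum_o\big(2by\sqrt Q-b^2y\big)
\le\tfrac13\E_Qy^2+4\sum_ob^2=\tfrac13\E_Qy^2+8\,h(P,Q).
\]
Since $\phi(\mu)-\E_Q\phi(u)=(1+2\mu)\,\E_Qy-\E_Qy^2$ and $1\le1+2\mu\le3$,
inequality~\eqref{eq:onestep} follows.

\medskip
\noindent\textbf{Step 2: Induction on the Optimal Tree.} Condition on the state
$\psi=X(E)$ before step $t$, and fix $i$ with $p_i>0$ and $f_i(\psi)<1$. For
$e\notin E$, let $P_e=P_{i,e}$ and $Q_e=\sum_j(w_j/W)P_{j,e}$. For $e\in E$, let
$P_e=Q_e$ be the point mass at $X_e$, and set
$\Delta_i(e,\cdot)=g_i(e)=d_i(e)=0$. Concavity of the square root gives
$h(P_e,Q_e)\le d_i(e)$ for every $e$.

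Truncate the optimal tree at depth $\lfloor x\rfloor$. Set $u(v)=0$ at each leaf
$v$. At a node $v$ that selects $e$ and has children $(v_o)_{o\in\Omega}$, set
\[
u(v)=\min\big\{1,\ g_i(e)+\E_{o\sim P_e}u(v_o)\big\}.
\]
By induction, $u(v)$ is at least the mean of $\min\{1,\sum\Delta_i(e,o)\}$,
where the sum runs along a path down from $v$ whose responses are drawn from the
$P_e$. From the root, this sum is at least $1$ whenever the path covers $f_i$,
by monotonicity and submodularity. Hence
$u(\mathrm{root})\ge\Pr[C^*\le x\mid I=i,\psi]$.

On $[0,1]$ the function $\phi$ is increasing and $3$-Lipschitz,
so~\eqref{eq:onestep} gives
\[
\phi(u(v))\le3\,g_i(e)+24\,d_i(e)+\E_{o\sim Q_e}\phi(u(v_o)).
\]
Let $S$ be the set of elements on a root-to-leaf path whose responses are drawn
from the $Q_e$. Unrolling the last inequality and using $z\le\phi(z)$ yields
\[
\Pr[C^*\le x\mid I=i,\psi]\le24\sum_{e\notin E}\Pr[e\in S]\,\big(g_i(e)+d_i(e)\big).
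\]
The distribution of $S$ does not depend on $i$, and $|S|\le x$. Multiplying by
$p_i$ and summing over all $i$ with $f_i(\psi)<1$ gives
$\Pr[C\ge t,\ C^*\le x\mid\psi]\le24\,x\max_{e\notin E}\Score(e)$. Taking the
expectation over $\psi$ completes the proof. \qed

\end{document}
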